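\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cut}{\operatorname{cut}}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\TV}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{One List of Communities for All Delays:\\
PageRank, Relaxation, and a Sharp Oblivious Cheeger Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the generalized Laplacian framework a network carries one dynamic process for each assignment $T$ of delay factors to its vertices. Each process has its own relaxation rate $\lambda(T)$ and its own best community. We ask whether a short list, computed from the network alone, can serve all of these processes. We show that on every weighted network with $n$ vertices, a list of at most $n^2$ sweep cuts of the ordinary random walk contains, for every $T$, a set of generalized conductance $O\big((\log n)^{1/4}\sqrt{\lambda(T)}\big)$. The factor $(\log n)^{1/4}$ is optimal, even among arbitrary lists of quasi-polynomial size. Similarly, polynomially many fixed test functions determine every $\lambda(T)$ within a factor $O(\log n)$, and this is optimal too. Finally, a list that contains an $\alpha$-approximate best community for every $T$ may need $\exp(n^{\Omega(1/\alpha)})$ sets. The same construction shows that congestion approximators with quasi-polynomially many rows, hierarchical or not, have worst-case quality $\Omega(\log n/\log\log n)$.
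\end{abstract}

\section{Introduction}

What counts as a community in a network depends on the process that runs on it. A group of vertices that holds a random walk for a long time may be unremarkable for heat diffusion, which weighs the same vertices differently. \citet{GLTY} made this dependence explicit. Their \emph{generalized Laplacian} attaches a delay factor to every vertex, and each choice $T$ of the delays gives a centrality, a conductance $h_T$ and a relaxation rate $\lambda(T)$. They proved a Cheeger inequality for each choice: the second eigenvector of the operator yields a set $S$ with $h_T(S)\le\sqrt{2\lambda(T)}$.

This treats one process at a time. Their experiments suggest something stronger, since different operators often find the same few candidate communities and differ only in how they rank them. If this were true in general, a network would have a community structure of its own, and the dynamics would merely select from it. One could also compute the candidates without knowing the delays.

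In this paper we determine how far this picture holds. We fix the edge weights, commit to a list of sets or functions, and let an adversary choose the delays afterwards. Our contributions are as follows.

\medskip\noindent\textbf{An oblivious Cheeger inequality:}
Take the sweep cuts of the $n$ personalized PageRank vectors of the undelayed walk, together with one spectral cut. For every $T$, one of these sets meets the Cheeger bound for $T$ up to a factor $O((\log n)^{1/4})$ (Section~\ref{sec:cheeger}).

\medskip\noindent\textbf{Relaxation rates from fixed test functions:}
Truncations of the electrical potentials between pairs of vertices determine $\lambda(T)$ within a factor $O(\log n)$, for all $T$ at once (Section~\ref{sec:relax}). Neither this bound nor the previous one depends on the range of the weights or the delays.

\medskip\noindent\textbf{Matching lower bounds:}
Both factors are optimal up to constants among all lists of quasi-polynomial size, however they are computed. A constant factor requires lists of size $\exp(n^{\Omega(1)})$ (Section~\ref{sec:lower}).

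\medskip\noindent\textbf{Best communities and congestion approximators:}
The decomposition trees of \citet{Racke} give a polynomial list that contains, for every $T$, a community within $O(\log n)$ of the best one. We show that no quasi-polynomial list achieves $o(\log n/\log\log n)$. This gives the same lower bound for arbitrary congestion approximators (Section~\ref{sec:congestion}).

\medskip
Table~\ref{tab:results} collects the bounds. The first two rows are tight for polynomial lists. In the third row a factor $\log\log n$ remains open.

\begin{table}[h]
\centering
\caption{Worst-case guarantees of a list, in the terms of Definition~\ref{def:loss}. The upper bound in the last row follows from \citet{Racke}. The other entries are proved here.}
\label{tab:results}
\small
\begin{tabular}{llll}
\toprule
& Polynomial list & Any quasi-polynomial list & Size needed for constant $\alpha$\\
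\midrule
Cheeger loss & $O((\log n)^{1/4})$ & $\Omega((\log n)^{1/4})$ & $\exp(n^{\Omega(1/\alpha^4)})$\\
Spectral ratio & $O(\log n)$ & $\Omega(\log n)$ & $\exp(n^{\Omega(1/\alpha)})$\\
Conductance ratio & $O(\log n)$ & $\Omega(\log n/\log\log n)$ & $\exp(n^{\Omega(1/\alpha)})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Background and Related Work}

A network is a connected undirected graph $G=(V,E,W)$ on $n\ge2$ vertices with positive edge weights $w_{xy}$. Its degrees are $d_x=\sum_y w_{xy}$, its degree matrix is $D$, and $L=D-W$. Logarithms are natural, $\log^+=\max\{\log,0\}$, and $\delta_x$ is the indicator of the vertex $x$. Table~\ref{tab:glossary} lists the remaining notation.

\begin{table}[h]
\centering
\caption{Notation.}
\label{tab:glossary}
\small
\begin{tabular}{llll}
\toprule
Term & Meaning & Term & Meaning\\
\midrule
$T$ & diagonal matrix of delays $\tau_x\ge1$ & $\En(f)$ & $\sum_{xy\in E}w_{xy}(f(x)-f(y))^2$\\
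$\mu_x$ & mass (centrality) $d_x\tau_x$ & $\TV(f)$ & $\sum_{xy\in E}w_{xy}|f(x)-f(y)|$\\
$\mu(S)$ & $\sum_{x\in S}\mu_x$ & $\Var_\mu(f)$ & $\min_a\sum_x\mu_x(f(x)-a)^2$\\
$\cut(S)$ & weight of the edges $\partial S$ leaving $S$ & $\|f\|^2$ & $\sum_x f(x)^2$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Delays and Generalized Conductance}

The process with delays $T$ is $\dot\theta=-(TD)^{-1/2}L(TD)^{-1/2}\theta$. The second eigenvalue of its operator is
\[
\lambda(T)=\min_{f\text{ nonconstant}}R_T(f),\qquad R_T(f)=\frac{\En(f)}{\Var_\mu(f)}.
\]
The generalized conductance of a nonempty proper subset $S$, and of the network, is
\[
h_T(S)=\frac{\cut(S)}{\min\{\mu(S),\mu(V\setminus S)\}},\qquad \phi(T)=\min_S h_T(S).
\]
We write $\gamma=\lambda(I)$ for the spectral gap of the undelayed walk, so that $\lambda(T)\le\gamma\le2$.

A \emph{sweep set} of a function $g$ is a nonempty proper subset of the form $\{g>t\}$. The generalized Cheeger inequality says that $\lambda(T)\le2\phi(T)$, and that a minimizer of $R_T$ has a sweep set with $h_T\le\sqrt{2\lambda(T)}$ \citep{GLTY}. Our proofs use only the classical case $T=I$ \citep{Chung}.

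We will use one more standard fact. If $a$ is a $\mu$-median of $g$, and all sweep sets of $g$ have $h_T\ge h$, then
\begin{equation}\label{eq:coarea}
h\sum_x\mu_x|g(x)-a|
=h\int\min\{\mu(g>t),\mu(g\le t)\}\,dt
\le\int\cut(\{g>t\})\,dt=\TV(g).
\end{equation}

\begin{definition}\label{def:loss}
The \emph{Cheeger loss} and the \emph{conductance ratio} of a list $\mathcal S$ of nonempty proper subsets, and the \emph{spectral ratio} of a list $\mathcal F$ of nonconstant functions, are respectively
\[
\sup_T\min_{S\in\mathcal S}\frac{h_T(S)}{\sqrt{\lambda(T)}},\qquad
\sup_T\min_{S\in\mathcal S}\frac{h_T(S)}{\phi(T)},\qquad
\sup_T\min_{f\in\mathcal F}\frac{R_T(f)}{\lambda(T)}.
\]
\end{definition}

\subsection{Capacities}

For disjoint nonempty sets $A,B$, the \emph{capacity} $\capa(A,B)$ is the least energy $\En(\psi)$ of a function with $\psi=1$ on $A$ and $\psi=0$ on $B$. The minimizer is the \emph{equilibrium potential}, and it takes values in $[0,1]$. The vector $L\psi$ vanishes off $A\cup B$. It is nonnegative on $A$, with sum $\capa(A,B)$, and nonpositive on $B$, with the opposite sum. See \citet{LP} for these facts and for Thomson's principle.

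The next lemma is the isocapacitary inequality of \citet{Mazya}. Graph versions appear in \citet{Schild} and \citet{HMW}. We include the short proof in the appendix.

\begin{lemma}\label{lem:cap}
Let $\mu$ be any nonnegative masses on the vertices of a network. Suppose that $\Var_\mu(f)>0$ and $\En(f)\le R\Var_\mu(f)$. Then there are disjoint sets $A,B$ of positive mass with
\[
\capa(A,B)\le16R\min\{\mu(A),\mu(B)\}.
\]
\end{lemma}

Given such a pair, we write $\omega=\min\{\mu(A),\mu(B)\}$, and we let $\Lambda(g)$ be the $\mu$-average of $g$ on $A$ minus its $\mu$-average on $B$. For all real $a$ and all $s\ge0$,
\begin{equation}\label{eq:Lambda}
|\Lambda(g)|\le2s+\frac1\omega\sum_x\mu_x\big(|g(x)-a|-s\big)_+ .
\end{equation}

\subsection{Lists of Cuts}

Lists of cuts that work for many weightings arise in the study of flows. The trees of \citet{Racke} give a polynomial list with conductance ratio $O(\log n)$. \citet{Haji} recently showed that a single tree, and hence fewer than $2n$ sets, suffices. We recall the connection in Section~\ref{sec:congestion}. Logarithmic lower bounds are known for hierarchical congestion approximators \citep{HMR,Haji}. Their proofs use the tree structure, and we know of no earlier bound for arbitrary lists.

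The inequality of \citet{KMP} for pairs of graphs implies $\phi(T)\le8\lambda(T)/\phi(I)$, with a cut that depends on $T$. Adding the optimal cut for $T=I$ to R\"acke's list therefore gives $h_T\le\min\{\phi(I),\,O(\log n)\lambda(T)/\phi(I)\}$, which is a Cheeger loss of $O(\sqrt{\log n})$. This is the best bound that we can extract from earlier work.

Sweeps of PageRank vectors were introduced for local partitioning by \citet{ACL}, with volume measured by degrees. Lemma~\ref{lem:pagerank} below is an integrated form of their sweep estimate. Bounding $\lambda(T)$ for arbitrary masses is a discrete trace inequality, for which capacitary and testing conditions are known on trees and on regular metric spaces \citep{ARSW}. Section~\ref{sec:relax} makes no geometric assumption.

\section{Oblivious Cheeger Inequality}\label{sec:cheeger}

For each vertex $x$ let
\[
p_x=(L+\gamma D)^{-1}\delta_x .
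\]
The vector $\gamma Dp_x$ is the personalized PageRank vector of $x$ with restart probability $\gamma/(1+\gamma)$. Algorithm~\ref{alg:list} uses one eigenvector and one matrix inverse, and it never sees the delays.

\begin{algorithm}[h]
\caption{Oblivious Community List $(G)$}\label{alg:list}
\textbf{Input:} a network $G=(V,E,W)$.\\
\textbf{Output:} a list $\mathcal S$ of at most $n^2$ sets.
\begin{itemize}
\item Compute $\gamma$ and, by a spectral sweep, a set $S_0$ with $h_I(S_0)\le\sqrt{2\gamma}$.
\item Compute $p_x$ for every $x\in V$.
\item Output $S_0$ and all sweep sets of all the vectors $p_x$.
\end{itemize}
\end{algorithm}

\begin{theorem}[Oblivious Cheeger Inequality]\label{th:cheeger}
For every network and every choice of delays $T$, the output of Algorithm~\ref{alg:list} satisfies
\[
\min_{S\in\mathcal S}h_T(S)\le
\min\left\{\sqrt{2\gamma},\ 222\,\lambda(T)\sqrt{\frac{\log 2n}{\gamma}}\right\}
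\le18\,(\log2n)^{1/4}\sqrt{\lambda(T)}.
\]
\end{theorem}

The loss is bounded when $\gamma/\lambda(T)$ is bounded, and also when $\gamma/\lambda(T)\ge\log n$. The difficult delays are those that slow relaxation by a factor of about $\sqrt{\log n}$.

To prove the theorem, we write a slow mode of the delayed process as a signed combination of the vectors $p_x$. We first bound their total variation.

\begin{lemma}\label{lem:pagerank}
For every $x\in V$ and $s>0$,
\[
\TV\big(\max\{p_x,s\}\big)^2\le\frac1\gamma\log\Big(e+\frac{n^2}{d_xs}\Big).
\]
\end{lemma}

\begin{proof}
Write $p=p_x$. It is nonnegative, and summing the equation $(L+\gamma D)p=\delta_x$ gives $\sum_yd_yp(y)=1/\gamma$. At each $y\ne x$, the value $(1+\gamma)p(y)$ is a weighted average of the neighboring values. So $p$ is largest at $x$, where $p(x)\le1/(\gamma d_x)$.

Let $S_t=\{p>t\}$ and $\Delta_{yz}=|p(y)-p(z)|$. Summing the same equation over $S_t$ gives
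\begin{equation}\label{eq:flux}
\sum_{yz\in\partial S_t}w_{yz}\Delta_{yz}\le1 .
\end{equation}
There are fewer than $n$ sweep sets, and each edge with $\Delta_{yz}>0$ leaves one of them. Hence $\TV(\max\{p,s\})\le\TV(p)\le n$, which proves the lemma when $\gamma\le n^{-2}$.

Now let $\gamma>n^{-2}$, so that $p(x)\le n^2/d_x$. By \eqref{eq:flux} and Cauchy--Schwarz, $\cut(S_t)^2\le\sum_{yz\in\partial S_t}w_{yz}/\Delta_{yz}$. An edge $yz$ lies in $\partial S_t$ when $t$ is between $p(y)$ and $p(z)$, so
\[
\int_0^\infty t\cut(S_t)^2\,dt\le\sum_{yz\in E}w_{yz}\,\frac{p(y)+p(z)}2=\frac1{2\gamma}.
\]
If $s\ge p(x)$ there is nothing to prove. Otherwise, by Cauchy--Schwarz again,
\[
\TV(\max\{p,s\})^2=\Big(\int_s^{p(x)}\cut(S_t)\,dt\Big)^2
\le\frac1{2\gamma}\log\frac{p(x)}s\le\frac1{2\gamma}\log\frac{n^2}{d_xs}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cheeger}]
Since all delays are at least $1$, we have $h_T(S_0)\le h_I(S_0)\le\sqrt{2\gamma}$. Let $h$ be the least value of $h_T$ on the sweep sets of the vectors $p_x$, and let $\lambda=\lambda(T)$.

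Form a network $\hat G$ by adding a vertex $o$ of mass zero, joined to each $x\in V$ with weight $\gamma d_x$. Take a minimizer $f$ of $R_T$, and let $f(o)$ be its degree-weighted mean. By the definition of $\gamma$, the energy of $f$ in $\hat G$ is
\[
\En(f)+\gamma\sum_xd_x(f(x)-f(o))^2\le2\En(f).
\]
Lemma~\ref{lem:cap} gives sets $A,B$ whose capacity $\kappa$ in $\hat G$ satisfies $\kappa\le32\lambda\omega$. We may assume $A,B\subseteq V$, since removing $o$ from either set preserves its mass and does not increase the capacity.

Let $\psi$ be the equilibrium potential in $\hat G$, and let $\sigma$ be its image under the Laplacian of $\hat G$. Then
\[
\sum_{x\in V}|\sigma_x|=2\kappa,\qquad|\sigma_x|\le(1+\gamma)d_x\le3d_x .
\]
On $V$ we have $\sigma=(L+\gamma D)(\psi-\psi(o))$, that is, $\psi-\psi(o)=\sum_x\sigma_xp_x$. Therefore
\[
1=\Lambda(\psi)=\sum_x\sigma_x\Lambda(p_x).
\]

Put $s=1/(4\kappa)$ and $g_x=\max\{p_x,s\}$. Since $0\le g_x-p_x\le s$, we have $|\Lambda(g_x)-\Lambda(p_x)|\le s$, and so $\sum_x|\sigma_x|\,|\Lambda(g_x)|\ge1/2$. Every sweep set of $g_x$ is a sweep set of $p_x$. Thus \eqref{eq:coarea}, together with \eqref{eq:Lambda} at threshold zero, gives $|\Lambda(g_x)|\le\TV(g_x)/(h\omega)$. In terms of the probability vector $\beta_x=|\sigma_x|/(2\kappa)$, we obtain
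\[
h\le\frac{4\kappa}\omega\sum_x\beta_x\TV(g_x)\le128\lambda\sum_x\beta_x\TV(g_x).
\]
Whenever $\beta_x>0$ we have $1/(d_xs)=4\kappa/d_x\le6/\beta_x$. Lemma~\ref{lem:pagerank} and the concavity of $t\mapsto\sqrt{\log(e+t)}$ now give
\[
\sum_x\beta_x\TV(g_x)\le\frac1{\sqrt\gamma}\sum_{x:\beta_x>0}\beta_x\sqrt{\log\Big(e+\frac{6n^2}{\beta_x}\Big)}
\le\sqrt{\frac{\log(e+6n^3)}\gamma}\le\sqrt{\frac{3\log2n}\gamma}.
\]
As $128\sqrt3<222$, the first inequality follows. The second holds because the minimum of two numbers is at most their geometric mean, and $222\sqrt2<18^2$.
\end{proof}

\subsection{Transformations and Special Cases}

\paragraph{Similarity and scaling.}
The random walk, consensus and symmetric forms of a process have the same $h_T$ and $\lambda(T)$, so one list serves all three. When $W$ is the adjacency matrix, this list covers both the normalized Laplacian ($T=I$) and the scaled graph Laplacian ($T=d_{\max}D^{-1}$), whose conductance is a multiple of the ratio cut.

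\paragraph{Degree-biased walks.}
On an unweighted graph with degrees $k_x$, these walks use the weights $w_{xy}=(k_xk_y)^\beta$. Moving $\beta$ by $1/\log n$ changes each weight by a factor of at most $e^2$, so it changes $h_T$ and $\lambda(T)$ by bounded factors. The union of $O(\log n)$ lists therefore has Cheeger loss $O((\log n)^{1/4})$ for all $\beta\in[-1,1]$ and all $T$. This includes the unbiased Laplacian, where $\beta=-1/2$.

\paragraph{Replicator.}
This operator weighs each edge by the eigenvector centralities of its endpoints, and it needs one more list. These weights can be exponentially small, which does not affect Theorem~\ref{th:cheeger}.

\section{Oblivious Estimates of Relaxation}\label{sec:relax}

For distinct vertices $x,y$, fix a solution $\varphi_{xy}$ of $L\varphi_{xy}=\delta_x-\delta_y$. Its maximum is at $x$, its minimum is at $y$, and their difference is the effective resistance $\Res(x,y)$. Let $\mathcal F$ consist of the truncations $\min\{\max\{\varphi_{xy},a\},b\}$, where $a<b$ are values taken by $\varphi_{xy}$. This list has at most $n^4$ members.

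\begin{theorem}\label{th:relax}
For every network and every choice of delays $T$,
\[
\lambda(T)\le\min_{f\in\mathcal F}R_T(f)\le256\,\lambda(T)\log n .
\]
\end{theorem}

\begin{proof}
Call the minimum $\lambda^*$. The left inequality is immediate. Let $f$ be the truncation of $\varphi=\varphi_{xy}$ to $[a,b]$. Truncation shrinks the difference along each edge without reversing it, so
\[
\En(f)\le\langle f,L\varphi\rangle=b-a,\qquad
\Var_\mu(f)\ge\tfrac12(b-a)^2\min\{\mu(\varphi\le a),\mu(\varphi\ge b)\}.
\]
It follows that $(b-a)\min\{\mu(\varphi\le a),\mu(\varphi\ge b)\}\le2/\lambda^*$. This extends to all real $a<b$: if both sets are nonempty, move $a$ down and $b$ up to the nearest values of $\varphi$. Taking one endpoint to be a $\mu$-median $a_0$ of $\varphi$, we get
\[
\mu(|\varphi-a_0|\ge t)\le\frac4{\lambda^*t}\qquad(t>0).
\]

By Lemma~\ref{lem:cap} there are sets $A,B$ with $\kappa=\capa(A,B)\le16\lambda(T)\omega$. Since $|\varphi-a_0|\le\Res(x,y)$, integrating the tail bound and using \eqref{eq:Lambda} gives
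\begin{equation}\label{eq:tail}
|\Lambda(\varphi_{xy})|\le2s+\frac4{\lambda^*\omega}\log^+\frac{\Res(x,y)}s\qquad(s>0).
\end{equation}

Let $\psi$ be the equilibrium potential, and let $\Delta_e$ be its drop along the edge $e$. The current $w_e\Delta_e$ is an acyclic flow of value $\kappa$ from $A$ to $B$. Decompose it into paths, and let $j_{xy}$ be the flow carried by the paths from $x\in A$ to $y\in B$. Call its value $\pi_{xy}$. Then $L\psi=\sum\pi_{xy}(\delta_x-\delta_y)$, so $\psi$ differs from $\sum\pi_{xy}\varphi_{xy}$ by a constant. The potential drops by $1$ along each path, so Thomson's principle gives
\[
\pi_{xy}^2\Res(x,y)\le\sum_e\frac{j_{xy}(e)^2}{w_e}\le\sum_ej_{xy}(e)\Delta_e=\pi_{xy}.
\]
Thus $\Res(x,y)\le1/\pi_{xy}$. Apply \eqref{eq:tail} with $s=1/(4\kappa)$ and sum over the pairs with $\pi_{xy}>0$:
\[
1=\sum\pi_{xy}\Lambda(\varphi_{xy})
\le\frac12+\frac4{\lambda^*\omega}\sum\pi_{xy}\log\frac{4\kappa}{\pi_{xy}}
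\le\frac12+\frac{4\kappa}{\lambda^*\omega}\log\big(4|A||B|\big).
\]
The last step is Jensen's inequality. Since $4|A||B|\le n^2$, we conclude that $\lambda^*\le16(\kappa/\omega)\log n\le256\lambda(T)\log n$.
\end{proof}

\section{Lower Bounds for Arbitrary Lists}\label{sec:lower}

\begin{theorem}\label{th:lower}
For every positive integer $\eta$ there is $c>0$ such that each of the following statements holds on a sequence of networks with $n\to\infty$.
\begin{enumerate}
\item[(a)] Every list of at most $\exp(\log^\eta n)$ sets has Cheeger loss at least $c(\log n)^{1/4}$.
\item[(b)] Every list of at most $\exp(\log^\eta n)$ functions has spectral ratio at least $c\log n$.
\item[(c)] Every list of at most $\exp(\log^\eta n)$ sets has conductance ratio at least $c\log n/\log\log n$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:exp}
There is an absolute constant $c>0$ with the following property. For every $\alpha\ge1$, there are arbitrarily large networks on which every list with conductance ratio or spectral ratio at most $\alpha$ has at least $\exp(n^{c/\alpha})$ members. There are also arbitrarily large networks on which Cheeger loss at most $\alpha$ requires $\exp(n^{c/\alpha^4})$ sets.
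\end{theorem}

\subsection{Evasive Networks}

The adversary will slow down a set $U$ that supports a function of low energy, but on which no listed function of low energy is concentrated. From now on $m\ge4$ is a perfect square.

\begin{definition}
A network $H$ on a vertex set $X$, with all degrees at most $1$, is \emph{$(m,M)$-evasive with constant $K$} if the following holds. For every list of at most $M$ functions on $X$ there is a nonzero function $f$, with support $U$, such that
\begin{align}
\En_H(f)&\le K\|f\|^2/m,\label{eq:E1}\\
\|u\one_U\|^2&\le K\big(\En_H(u)+\|u\|^2/m\big)\quad\text{for every listed }u.\label{eq:E2}
\end{align}
It is \emph{evasive by sets} if one can always take $f=\one_U$.
\end{definition}

\begin{lemma}\label{lem:reduce}
Let $H$ be $(m,M)$-evasive with constant $K$. There is $c_K>0$, depending only on $K$, for which the following networks exist.
\begin{enumerate}
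\item[(i)] A network with $|X|+1$ vertices on which every list of at most $M$ functions has spectral ratio at least $c_Km$. If $H$ is evasive by sets, then every list of at most $M$ sets on this network has conductance ratio at least $c_Km$.
\item[(ii)] A network with $\sqrt m\,|X|+1$ vertices on which every list of at most $M$ sets has Cheeger loss at least $c_Km^{1/4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both cases we add a root $o$, and give it a delay so large that it holds at least half of the total mass. By Cauchy--Schwarz, every function $g$ with $g(o)=0$ then satisfies $\Var_\mu(g)\ge\frac12\sum_x\mu_xg(x)^2$. After subtracting constants and taking complements, we may assume that all listed functions vanish at $o$ and all listed sets avoid $o$. We apply evasiveness to the restrictions to $X$ of the listed functions, or of the indicators of the listed sets. This gives $f$ and $U$.

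(i) Join each $x\in X$ to $o$ with weight $1/m$, so that $d_x\le2$. Choose the delays on $U$ so that $\mu_x=2m$, and leave $\tau_x=1$ on $X\setminus U$. A listed function or indicator $u$ has energy $\En(u)=\En_H(u)+\|u\|^2/m$. By \eqref{eq:E2},
\[
\sum_x\mu_xu(x)^2\le2\|u\|^2+2m\|u\one_U\|^2\le2(K+1)m\,\En(u).
\]
So every listed value of $R_T$ or $h_T$ is at least $1/(2(K+1)m)$. On the other hand, $f$ extended by $f(o)=0$ has energy at most $(K+1)\|f\|^2/m$ and variance at least $m\|f\|^2$. Hence $\lambda(T)\le(K+1)/m^2$. If $f=\one_U$, then also $\phi(T)\le h_T(U)\le(K+1)/(2m^2)$.

(ii) Let $b=\sqrt m$. Join each $x\in X$ to $o$ by its own path of $b$ edges, each of weight $1/b$. Such a path costs $1/b$ to cut, although its effective conductance is only $1/m$. The degrees of its vertices other than $o$, including $x$, sum to at most $4$. Choose the delays on $U$ so that $\mu_x=2b$, and leave $\tau_x=1$ on all other vertices except $o$.

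Extend $f$ linearly along each path, with $f(o)=0$. The extension has energy $\En_H(f)+\|f\|^2/m$ and variance at least $b\|f\|^2$. Therefore $\lambda(T)\le(K+1)/b^3$.

Let $S$ be a listed set, let $u=\one_{S\cap X}$, and let $N\ge\|u\|^2$ be the number of paths that meet $S$. Each of these paths contains an edge of $\partial S$, so $\cut(S)\ge\En_H(u)+N/b$. By \eqref{eq:E2},
\[
\mu(S)\le4N+2Kb\big(\En_H(u)+N/m\big)\le(4+2K)\,b\cut(S).
\]
Thus $h_T(S)\ge1/((4+2K)b)\ge c_K\sqrt b\,\sqrt{\lambda(T)}$.
\end{proof}

We give two constructions of evasive networks. In both, $U$ is random, and a listed function $u\ne0$ defines a probability measure $\nu(x)=u(x)^2/\|u\|^2$. We bound the $k$th moment of $\nu(U)$ by showing that the membership of $k-1$ sample points in $U$ says little about the next one.

\subsection{Random Boxes}

The first construction forbids a few random symbols in each coordinate of a product. It resembles the complement of the tribes function of \citet{BL}. We give the coordinates unequal weights, which avoids losing a factor $\log m$.

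\begin{lemma}\label{lem:box}
For every integer $k\ge2$ there is a network with $(4m^2k)^m$ vertices that is $(m,e^k/4)$-evasive by sets, with constant $44$.
\end{lemma}

\begin{proof}
Let $q=4m^2k$ and $X=\{1,\dots,q\}^m$. Join two points that differ only in coordinate $i$ with weight $i/(m^2q)$. All degrees are at most $\sum_i i/m^2\le1$. Define $\epsilon_i$ by
\[
1-\epsilon_i=\Big(\frac i{i+1}\Big)^2,\qquad\text{so that}\quad\epsilon_i\le\min\{3/4,\,2/i\}.
\]
Put each symbol into a set $B_i$ with probability $\epsilon_i$, making all choices independently. Let
\[
U=\{x: x_i\notin B_i\text{ for all }i\}.
\]
The set $U$ is empty with probability at most $m(3/4)^q<1/4$. When it is nonempty,
\[
\frac{\En_H(\one_U)}{|U|}=\sum_i\frac{i\,|B_i|}{m^2q}.
\]
The right side has mean at most $2/m$, so it exceeds $4/m$ with probability at most $1/2$. It remains to show that \eqref{eq:E2} fails for a fixed $u\neq0$ with probability at most $e^{-k}$. The three failure probabilities then sum to less than $1$.

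Let $R=\En_H(u)/\|u\|^2$. Let $I(x)$ be the set of directions $i$ for which $u(x)^2$ exceeds four times the average of $u^2$ on the line through $x$ in direction $i$. Let $\bar u_i(x)$ be the average of $u$ on that line. For $i\in I(x)$ we have $|\bar u_i(x)|\le|u(x)|/2$. Consequently
\begin{equation}\label{eq:thin}
R=\frac1{\|u\|^2}\sum_i\frac i{m^2}\sum_x\big(u(x)-\bar u_i(x)\big)^2
\ge\frac1{4m^2}\,\E_\nu\sum_{i\in I(x)}i\ \ge\ \frac{\E_\nu|I(x)|^2}{8m^2}.
\end{equation}

For independent samples $x^1,\dots,x^k$ from $\nu$,
\[
\E_U\big[\nu(U)^k\big]=\E_{x^1,\dots,x^k}\prod_{j=1}^k\ \prod_{i:\ x^j_i\notin\{x^1_i,\dots,x^{j-1}_i\}}(1-\epsilon_i).
\]
Fix $x^1,\dots,x^{j-1}$ and consider the $j$th factor. If $i\notin I(x)$, then $x$ holds at most a fraction $4/q$ of the $\nu$-mass of its line in direction $i$. So the probability that $x^j$ repeats an earlier symbol in some direction $i\notin I(x^j)$ is at most $4mk/q=1/m$. Outside this event, with $I=I(x^j)$, the factor is at most
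\[
\prod_{i\notin I}(1-\epsilon_i)=\frac1{(m+1)^2}\prod_{i\in I}\Big(1+\frac1i\Big)^2\le\frac{(|I|+1)^2}{(m+1)^2}\le\frac{2|I|^2+2}{m^2}.
\]
The factor never exceeds $1$, so by \eqref{eq:thin} its conditional mean is at most $16R+2/m^2+1/m\le16(R+1/m)$. Integrating out $x^k,\dots,x^1$ in turn gives $\E[\nu(U)^k]\le(16(R+1/m))^k$. Since $16e<44$, Markov's inequality shows that $\nu(U)\le44(R+1/m)$ except with probability $e^{-k}$. This is \eqref{eq:E2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}(c) and Theorem~\ref{th:exp}]
Combine Lemmas~\ref{lem:reduce} and~\ref{lem:box}. For Theorem~\ref{th:lower}(c), take $k=m^{\eta+1}$ and let $m\to\infty$. Then $\log n=\Theta_\eta(m\log m)$, so $\exp(\log^\eta n)\le e^k/4$ for large $m$, and $m=\Theta_\eta(\log n/\log\log n)$.

For Theorem~\ref{th:exp}, fix $m=O(\alpha)$ with $c_{44}m>\alpha$, or $m=O(\alpha^4)$ with $c_{44}m^{1/4}>\alpha$, and let $k\to\infty$. Then $n=O_m(k^m)$, so $e^k/4\ge\exp(n^{1/(2m)})$ for large $k$.
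\end{proof}

\subsection{Random Polynomials on the Cube}

The large alphabet in Lemma~\ref{lem:box} costs a factor $\log\log n$. When $f$ need not be an indicator, we can work on the Boolean cube and take $f$ to be a periodic function of a random polynomial of bounded degree.

Let $C_{r,\ell}=(\{\pm1\}^\ell)^r$ be the cube of dimension $r\ell$ with unit edge weights. Map a point $x=(y^1,\dots,y^r)$ to the unit vector
\[
\Phi(x)=\ell^{-r/2}\,y^1\otimes\cdots\otimes y^r .
\]
For a subspace $Y$ of $(\mathbb R^\ell)^{\otimes r}$, let $Q_Y(x)$ be the squared norm of the orthogonal projection of $\Phi(x)$ onto $Y$. The following estimate is proved in the appendix.

\begin{lemma}\label{lem:tensor}
Let $u\ne0$ be a function on $C_{r,\ell}$, and put $\nu=u^2/\|u\|^2$ and $R=\En(u)/\|u\|^2$. For every subspace $Y$,
\[
\E_\nu Q_Y\le\frac{2^{r+1}R}\ell+\frac{2^r\dim Y}{\ell^r}.
\]
\end{lemma}

One cube gains a constant factor against the whole list.

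\begin{lemma}\label{lem:cube}
For each integer $r\ge2$ there is $K_r$ such that the following holds for all large $\ell$. For every list of at most $\exp(\ell^{r-1})$ functions on $C_{r,\ell}$ there is a nonzero $f$, with support $U$, such that $\En(f)\le K_r\|f\|^2$ and
\[
\|u\one_U\|^2\le\frac14\|u\|^2+\frac{K_r}\ell\En(u)\quad\text{for every listed }u.
\]
\end{lemma}

\begin{proof}
Let $\xi$ be a standard Gaussian vector, and put
\[
Z(x)=\langle\xi,\Phi(x)\rangle,\qquad f(x)=\big(\tfrac1{50}-\operatorname{dist}(Z(x),\mathbb Z)\big)_+ .
\]
Let $N=2^{r\ell}$ be the number of vertices. Each $Z(x)$ is standard normal, so $\E\|f\|^2=aN$ for an absolute constant $a>0$. As $\|f\|^2\le N$, we have $\|f\|^2\ge aN/2$ with probability at least $a/2$. Each of the $r\ell N/2$ edges $xx'$ has $\E(Z(x)-Z(x'))^2=4/\ell$, and $f$ is a $1$-Lipschitz function of $Z$. Hence $\E\,\En(f)\le2rN$, and $\En(f)>8rN/a$ has probability at most $a/4$. So with probability at least $a/4$,
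\begin{equation}\label{eq:goodf}
f\ne0\quad\text{and}\quad\En(f)\le16ra^{-2}\|f\|^2 .
\end{equation}

Fix $u\ne0$, define $\nu$ and $R$ as in Lemma~\ref{lem:tensor}, and let $k=2\ell^{r-1}$. Given points $x^1,\dots,x^k$, let $Y_j$ be the span of $\Phi(x^1),\dots,\Phi(x^{j-1})$. Conditionally on $Z(x^1),\dots,Z(x^{j-1})$, the variable $Z(x^j)$ is Gaussian with variance $1-Q_{Y_j}(x^j)$.

The sum of a unimodal probability density over a translate of $\mathbb Z$ is at most $1$ plus its maximum. A Gaussian variable of variance at least $1/4$ therefore has density at most $2$ modulo $1$, and it lies within $1/50$ of an integer with probability at most $0.08$. It follows that
\[
\Pr_\xi\big[x^1,\dots,x^k\in U\big]\le\prod_{j=1}^k\Big(0.08+\one\big[Q_{Y_j}(x^j)>3/4\big]\Big).
\]
By Lemma~\ref{lem:tensor} and Markov's inequality, $\nu(Q_Y>3/4)\le2^{r+2}(R+1)/\ell$ whenever $\dim Y\le k$. Draw the points independently from $\nu$ and integrate them out in reverse order. This gives
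\[
\E_\xi\big[\nu(U)^k\big]\le\Big(0.08+\frac{2^{r+2}(R+1)}\ell\Big)^k .
\]
We have $0.08e<1/4$. So for large $\ell$, Markov's inequality gives $\nu(U)\le1/4+2^{r+4}R/\ell$ except with probability $e^{-k}$. Over the whole list the failure probability is at most $\exp(-\ell^{r-1})$, which is below $a/4$ for large $\ell$. Some $\xi$ therefore satisfies all these inequalities together with \eqref{eq:goodf}.
\end{proof}

We now multiply about $\log m$ such gains. The later cubes can be smaller and lighter, so that both their dimensions and their energies are summable.

\begin{lemma}\label{lem:product}
For every positive integer $\eta$ and all large $m$, there is a network with $\exp(\Theta_\eta(m))$ vertices that is $(m,\exp(m^\eta))$-evasive, with a constant depending only on $\eta$.
\end{lemma}

\begin{proof}
Put $r=2\eta+1$ and $J=\lceil\log_4m\rceil$. For $1\le j\le J$ let
\[
\ell_j=\lceil m/j^2\rceil,\qquad w_j=\frac1{2rmj^2}.
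\]
Let $H$ be the Cartesian product of the cubes $C_{r,\ell_j}$, with weight $w_j$ on the edges of the $j$th factor. Write $\En_H=\sum_jw_j\En_j$, where $\En_j$ is the energy of these edges at unit weight. The degrees are $\sum_jr\ell_jw_j\le\sum_j1/(2j^2)<1$, and the dimension $r\sum_j\ell_j$ lies between $rm$ and $3rm$. For large $m$ every $\ell_j$ is at least $\sqrt m$, so Lemma~\ref{lem:cube} handles lists of size $\exp(m^\eta)$ on each factor.

Write points as $x=(x_1,\dots,x_J)$. We choose functions $f_j$ with supports $U_j$ in the order $j=J,\dots,1$. For a listed function $u$, set
\[
u_j(x)=u(x)\prod_{i>j}\one_{U_i}(x_i),\qquad
v_j(y)=\Big(\sum_{x:\,x_j=y}u_j(x)^2\Big)^{1/2}\quad(y\in C_{r,\ell_j}).
\]
These functions depend only on the earlier choices. Obtain $f_j$ by applying Lemma~\ref{lem:cube} to the list of all the $v_j$. The triangle inequality in $\ell_2$ gives $\En(v_j)\le\En_j(u_j)$. Moreover $\En_j(u_j)\le\En_j(u)$, because $u_j$ is $u$ times an indicator that does not depend on $x_j$. Hence
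\[
\|u_{j-1}\|^2=\|v_j\one_{U_j}\|^2\le\frac14\|u_j\|^2+\frac{K_r}{\ell_j}\En_j(u).
\]

Let $f(x)=\prod_jf_j(x_j)$, whose support is $U=\prod_jU_j$. Since $4^{1-j}j^4\le6$, we have $4^{1-j}/\ell_j\le12rw_j$. Iterating the last display gives
\[
\|u\one_U\|^2\le4^{-J}\|u\|^2+K_r\sum_j\frac{4^{1-j}}{\ell_j}\En_j(u)\le\frac{\|u\|^2}m+12rK_r\,\En_H(u).
\]
This is \eqref{eq:E2}. For \eqref{eq:E1}, we have $\En_H(f)/\|f\|^2=\sum_jw_j\En(f_j)/\|f_j\|^2\le K_r/m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}(a) and (b)]
Apply Lemma~\ref{lem:reduce} to the networks of Lemma~\ref{lem:product}, with $\eta+1$ in place of $\eta$. Both resulting networks have $\log n=\Theta_\eta(m)$, so $\exp(\log^\eta n)\le\exp(m^{\eta+1})$ for large $m$. The losses are $\Omega_\eta(m^{1/4})$ and $\Omega_\eta(m)$, respectively.
\end{proof}

\subsection{Congestion Approximators}\label{sec:congestion}

Regard the weights as edge capacities. For a demand $z\in\mathbb R^V$ with sum zero, let $\operatorname{opt}(z)$ be the least congestion of a flow that meets it. A \emph{congestion approximator} of quality $\alpha$ is a matrix $C$ such that
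\[
\|Cz\|_\infty\le\operatorname{opt}(z)\le\alpha\|Cz\|_\infty
\]
for all such $z$. These matrices are the basis of the fast maximum flow algorithm of \citet{Sherman}. Their rows may be arbitrary real vectors.

\begin{corollary}
For every fixed $\eta$ there are arbitrarily large networks on which every congestion approximator with at most $\exp(\log^\eta n)$ rows has quality $\Omega_\eta(\log n/\log\log n)$. For every fixed $\alpha\ge1$ there are arbitrarily large networks on which quality $\alpha$ requires $\exp(n^{\Omega(1/\alpha)})$ rows.
\end{corollary}

\begin{proof}
We show that the sweep sets of the rows form a list with conductance ratio at most $\alpha$. Each row has fewer than $n$ sweep sets, so Theorem~\ref{th:lower}(c), with $\eta+1$, and Theorem~\ref{th:exp} then apply.

Let $g$ be a row. Saturating each edge in the direction in which $g$ decreases meets a demand $z$ with $\operatorname{opt}(z)\le1$ and $\langle g,z\rangle=\TV(g)$. Hence $\TV(g)\le1$.

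Given $T$, let $S$ attain $\phi(T)$, with $\mu(S)\le\mu(V\setminus S)$. Put $z_x=\mu_x$ on $S$ and $z_x=-\mu_x\,\mu(S)/\mu(V\setminus S)$ elsewhere. Then $z$ sums to zero, $|z_x|\le\mu_x$, and $\operatorname{opt}(z)\ge\mu(S)/\cut(S)=1/\phi(T)$. So some row $g$ has $|\langle g,z\rangle|\ge1/(\alpha\phi(T))$. Let $a$ be a $\mu$-median of $g$, and let $h$ be the least value of $h_T$ on its sweep sets. By \eqref{eq:coarea},
\[
\frac1{\alpha\phi(T)}\le|\langle g-a,z\rangle|\le\sum_x\mu_x|g(x)-a|\le\frac1h .\qedhere
\]
\end{proof}

For the approximators of \citet{Racke} and \citet{Haji}, every row is a multiple of the indicator of a set. The same argument therefore gives the upper bound in the last row of Table~\ref{tab:results}.

\section{Conclusion}

A network has a polynomial list of communities that serves every choice of delays, and the ordinary random walk finds it. The price of not knowing the delays is a factor $\Theta((\log n)^{1/4})$ in Cheeger's inequality and a factor $\Theta(\log n)$ in the relaxation rate. At constant accuracy no short list exists in general: by changing the delays alone, one can force $\exp(n^{\Omega(1)})$ different communities on a single network.

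For the conductance ratio, polynomial lists lie between $\Omega(\log n/\log\log n)$ and $O(\log n)$. We have not closed this gap, since the construction that removes the factor $\log\log n$ elsewhere produces functions of low energy and gives no comparably sparse cuts. We also do not know whether every network has a list of $\exp(n^{O(1/\alpha)})$ sets with conductance ratio $\alpha$, which would match Theorem~\ref{th:exp}.

\appendix
\section{Appendices}

\subsection{The Isocapacitary Inequality}

\begin{proof}[Proof of Lemma~\ref{lem:cap}]
Shift $f$ so that $0$ is a $\mu$-median. Then $\En(f_+)+\En(f_-)\le\En(f)\le R\sum_x\mu_xf(x)^2$. So one of the two parts, call it $g$, satisfies $\sum_x\mu_xg(x)^2>0$ and $\En(g)\le R\sum_x\mu_xg(x)^2$. Its support has at most half of the total mass.

For $j\in\mathbb Z$ let $A_j=\{g\ge2^{j+1}\}$ and $B_j=\{g\le2^j\}$, and let $g_j$ be the truncation of $g$ to $[2^j,2^{j+1}]$. Along each edge, the absolute differences of the $g_j$ add up to that of $g$. Thus $\sum_j\En(g_j)\le\En(g)$. Summing over the $j$ with $\mu(A_j)>0$, we get
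\[
\sum_j4^j\capa(A_j,B_j)\le\sum_j\En(g_j)\le R\sum_x\mu_xg(x)^2\le16R\sum_j4^j\mu(A_j).
\]
Hence $\capa(A_j,B_j)\le16R\mu(A_j)$ for one of these $j$. Finally, $\mu(B_j)\ge\mu(g=0)\ge\mu(A_j)$.
\end{proof}

\subsection{Projections of Random Tensors}

We use Gaussian linearization as in \citet{HKZ}, one tensor factor at a time as in \citet{Versh}. We also use the logarithmic Sobolev inequality of \citet{Gross}. In our normalization it states that, on a cube with unit edge weights, the relative entropy $\mathrm{KL}(\nu)$ of $\nu=u^2/\|u\|^2$ with respect to the uniform measure is at most $\En(u)/\|u\|^2$.

\begin{proof}[Proof of Lemma~\ref{lem:tensor}]
Let $B$ be a matrix with operator norm at most $\ell^{-1/2}$. Let $y$ be uniform in $\{\pm1\}^\ell$, let $\xi$ be standard Gaussian, and let $0\le t\le\ell/4$. We have $\cosh s\le e^{s^2/2}$ for all $s$, and $(1-s)^{-1/2}\le e^s$ for $0\le s\le1/2$. Therefore
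\begin{equation}\label{eq:mgf}
\E e^{t\|By\|^2}=\E e^{\sqrt{2t}\langle B^{\mathsf T}\xi,\,y\rangle}
\le\E e^{t\|B^{\mathsf T}\xi\|^2}=\det(I-2tBB^{\mathsf T})^{-1/2}\le e^{2t\,\E\|By\|^2}.
\end{equation}

Let $x=(y^1,\dots,y^r)$ be uniform, and put $Q_j=\E[Q_Y\mid y^1,\dots,y^j]$. Since $\E\,\Phi\Phi^{\mathsf T}=\ell^{-r}I$, we have $Q_0=\ell^{-r}\dim Y$. For fixed $y^1,\dots,y^{j-1}$, the function $Q_j$ is a positive semidefinite quadratic form in $y^j$, and it is at most $\|y^j\|^2/\ell$ on all of $\mathbb R^\ell$. So \eqref{eq:mgf} gives $\E e^{tQ_j}\le\E e^{2tQ_{j-1}}$ whenever $0\le t\le\ell/4$.

Start from $t=2^{-r-1}\ell$ and apply this $r$ times. The result is $\E e^{tQ_Y}\le e^{2^rtQ_0}$. The variational inequality for relative entropy and Gross's inequality then give
\[
t\,\E_\nu Q_Y\le\mathrm{KL}(\nu)+\log\E e^{tQ_Y}\le R+2^rt\,\ell^{-r}\dim Y .
\]
Dividing by $t$ proves the lemma.
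\end{proof}

\end{document}
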